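\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}^2}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Must fundamentals and assets be solved for separately? A direct proof of solvability for infinite horizon random FBSDEs under monotonicity and weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a self-contained proof of the existence and uniqueness theorem of Kartala, Englezos and Yannacopoulos for infinite horizon fully coupled forward-backward stochastic differential equations (FBSDEs) with random coefficients. The assumptions are theirs. Each drift is continuous and one-sided Lipschitz in its own variable, and all other dependence is Lipschitz. The forward drift grows linearly, while the backward drift may grow arbitrarily fast in the backward variable. Data and solutions are square-integrable against $e^{\lambda t}$, with $\lambda$ in a range fixed by the structural constants. The earlier proof builds on separate existence theories for nonlinear forward and backward equations. Ours needs neither, and consists of one contraction, in which only explicit linear stochastic equations are solved, and one passage to the limit.
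\end{abstract}

\section{Introduction}

In a future expectations model, the \emph{fundamentals} of an economy move forward from a known state, whereas its \emph{assets} are priced by forecasting the fundamentals. If prices also act on the fundamentals, an equilibrium is a solution of a fully coupled FBSDEs system. There is no last trading date, so an integrability condition with weight $e^{\lambda t}$ takes the place of a terminal value. Kartala, Englezos and Yannacopoulos \cite{KEY} cast several classical models in this form. Their main result, Theorem 3.7 in the arXiv version of \cite{KEY}, says that there is exactly one solution under the monotonicity, Lipschitz, growth and weak coupling conditions recalled in Hypothesis \ref{hyp} below.

Their proof solves the forward and the backward equation in turn and shows that the resulting map is a contraction. Most of the work lies in the two results that define this map, which are quoted from Pardoux \cite[Theorem 4.1]{Pardoux} and Yin \cite[Lemma 3.2]{Yin}. The backward result starts from the Lipschitz theory on a finite horizon, and proceeds through smoothing and truncation of the drift, a fixed point in the variable $z$, and a limit in the horizon. The forward result rests on the existence theory for It\^o equations with continuous monotone drift.

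We replace this entire chain by one fixed point and one limit. After a change of units, the monotonicity and coupling assumptions combine into a \emph{single dissipativity inequality}, which matches It\^o's formula for $|X|^2-|Y|^2$. We then \emph{relax} the system by evaluating its coefficients one implicit step of length $h$ away from the current state. The relaxed system splits into explicit linear stochastic equations and an algebraic equation in $\R^{n+m}$, and alternating between the two is a contraction. Finally we let $h\to0$. Since the backward drift has arbitrary growth, we compare two relaxed solutions only until time $j$, or until a backward component reaches the level $2^j$. The costs of these stopping rules are summable in $j$, so one of them is small. This gives convergence and, for $h=0$, uniqueness.

Beyond standard stochastic calculus, including martingale representation, only the fixed point theorems of Banach and Brouwer are used. The other results of \cite{KEY} are not treated here.

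\smallskip
\emph{Preview.} Section \ref{sec:pre} contains the notation, two elementary facts and an example. Section \ref{sec:solv} states the assumptions, studies the relaxed system and proves the solvability result, Theorem \ref{thm:main}. Section \ref{sec:con} concludes.

\smallskip
\emph{Literature review.} Conditions of the present type go back to Pardoux and Tang \cite{PT} on a finite horizon. Yin \cite{Yin} carried their contraction method to the infinite horizon, and \cite{KEY} enlarged Yin's range of $\lambda$. Bayraktar and Zhang \cite{BZ} follow the same route for McKean--Vlasov systems, again through \cite[Theorem 4.1]{Pardoux}; see also Shi and Zhao \cite{SZ} for infinite horizon systems and elliptic equations. The method of continuation of Hu and Peng \cite{HP} and Yong \cite{Yong}, taken to the infinite horizon by Peng and Shi \cite{PS}, works with Lipschitz coefficients. So do the recent papers of Chen and Zhang \cite{CZ}, who use a weighted product norm in discrete time, and Keyworth \cite{Key}, who uses monotone operators on a finite horizon.

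Several of our ingredients are borrowed. Indefinite quadratic forms in $(X,Y)$ are the ``bridges'' of Yong \cite{Yong}. The relaxation is a Yosida approximation, built on Minty's resolvent \cite{Minty}. Solving the approximate equation by composing two resolvents is a classical device for sums of monotone operators; see Brezis, Crandall and Pazy \cite{BCP} and Brezis \cite{Brezis}. The closest precedent for FBSDEs known to us is Hu \cite{Hu}, who used Yosida approximation on a finite horizon under monotonicity of Hu--Peng type. Krylov \cite{Krylov} used stopping and convergence in probability for forward equations, where stopping costs nothing. Our way of paying for it in the backward equation is akin to the criterion of Az\'ema, Gundy and Yor \cite{AGY} for uniform integrability of continuous martingales. The contribution here is to make these devices work on the whole coupled system at once.

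\section{Infinite Horizon Random FBSDEs: Mathematical Preliminaries And A Motivating Example}\label{sec:pre}

\subsection{Mathematical preliminaries}

Let $W$ be a $d$-dimensional Brownian motion and $\{\mathcal F(t)\}_{t\ge0}$ its augmented natural filtration. In particular, $\mathcal F(0)$ is trivial. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm of vectors and matrices. For $\lambda\in\R$, let $\M_\lambda$ be the Hilbert space of progressively measurable processes with
\[
\|\varphi\|_\lambda^2\triangleq E\int_0^\infty e^{\lambda t}|\varphi(t)|^2dt<\infty,
\]
the range being clear from the context. The subscript is dropped when $\lambda=0$. The symbol $\Delta$ denotes the difference between an unprimed and a primed quantity. Relations between processes hold $dt\otimes dP$-almost everywhere.

\begin{proposition}\label{prop:energy}
Let $U=(X,Y)$ be a continuous adapted process satisfying
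\begin{equation}\label{eq:frame}
dX=B^x\,dt+S\,dW,\qquad dY=-B^y\,dt+Z\,dW,
\end{equation}
and put $B\triangleq(B^x,B^y)$ and $\En\triangleq2\langle U,B\rangle+|S|^2-|Z|^2$.

(i) If $\tau$ is a bounded stopping time and $E\int_0^\tau(|B|^2+|S|^2+|Z|^2)dt<\infty$, then
\[
E\int_0^\tau\En\,dt\ge-|X(0)|^2-E|Y(\tau)|^2 .
\]

(ii) If $U,B,S,Z\in\M$, then $E\int_0^\infty\En\,dt\ge-|X(0)|^2$.
\end{proposition}

\begin{proof}
By It\^o's formula, $\En$ is the drift of $|X|^2-|Y|^2$. In case (i), $\sup_{t\le\tau}|U(t)|$ is square-integrable, so the stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality. Discarding $E|X(\tau)|^2+|Y(0)|^2$ gives (i). For (ii), apply (i) at deterministic times $T_i\to\infty$ along which $E|Y(T_i)|^2\to0$.
\end{proof}

Call $\Phi:\R^l\to\R^l$ \emph{dissipative} if $\langle\Phi(v)-\Phi(v'),v-v'\rangle\le0$ for all $v,v'$. The following facts are standard (cf.\ \cite{Minty,Brezis}), and we include their proof.

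\begin{proposition}\label{prop:res}
Let $\Phi$ be continuous and dissipative, $h\ge0$ and $u\in\R^l$. Then $v=u+h\Phi(v)$ has a unique solution $v$, and
\begin{equation}\label{eq:res}
|\Phi(v)|\le|\Phi(u)|,\qquad \langle u,\Phi(v)\rangle\le|u|\,|\Phi(0)| .
\end{equation}
If $u$ and $\Phi$ depend measurably on a parameter, then so does $v$.
\end{proposition}

\begin{proof}
Two solutions satisfy $|\Delta v|^2=h\langle\Delta\Phi,\Delta v\rangle\le0$. Let $\Pi$ be the projection onto the centered ball of radius $r>|u|+h|\Phi(0)|$. Brouwer's theorem gives $v=\Pi(u+h\Phi(v))$. Then $|v|^2\le\langle u+h\Phi(v),v\rangle\le(|u|+h|\Phi(0)|)|v|$, so $|v|<r$ and $v=u+h\Phi(v)$. The solution lies in a given closed ball exactly when the infimum of $|a-u-h\Phi(a)|$ over a countable dense subset of that ball vanishes. This proves measurability.

For $h>0$, dissipativity at $v$ and $u$ reads $|\Phi(v)|^2\le\langle\Phi(u),\Phi(v)\rangle$, which gives the first inequality; for $h=0$ that inequality is trivial. The second is clear if $|\Phi(v)|\le|\Phi(0)|$. Otherwise, dissipativity at $v$ and $0$ gives
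$\langle u,\Phi(v)-\Phi(0)\rangle\le h\langle\Phi(v),\Phi(0)-\Phi(v)\rangle\le0$.
\end{proof}

\subsection{A saddlepoint model}

Consider a scalar fundamental $X$ and a scalar asset $Y$ with
\begin{equation}\label{eq:model}
\begin{aligned}
dX&=(-a_1X+a_2Y+m_1)\,dt+m_3\,dW,\qquad X(0)=x_0,\\
dY&=(a_3X+a_4Y+a_5Y^3+m_2)\,dt+Z\,dW,
\end{aligned}
\end{equation}
where the $a_i$ are constants, $a_5\ge0$, and $m_i\in\M_\lambda$. For $a_5=0$ this is the form taken in \cite{KEY} by Dornbusch's exchange rate model. For $a_5>0$ the backward drift is still monotone, but it no longer maps $\M_\lambda$ into itself. Drifts of this kind are the reason for the stopping argument below.

\section{Solvability Of Infinite Horizon Random FBSDEs}\label{sec:solv}

We study the system
\begin{equation}\label{eq:fbsde}
\begin{aligned}
dX(t)&=b\big(t,X(t),Y(t),Z(t)\big)dt+\sigma\big(t,X(t),Y(t),Z(t)\big)dW(t),\qquad X(0)=x_0,\\
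dY(t)&=-f\big(t,X(t),Y(t),Z(t)\big)dt+Z(t)\,dW(t),\qquad t\ge0,
\end{aligned}
\end{equation}
where $X,Y,Z$ take values in $\R^n,\R^m,\R^{m\times d}$, respectively, and $x_0\in\R^n$.

\subsection{Definitions and assumptions}

The following is Hypothesis 3.1 of \cite{KEY} in abbreviated notation.

\begin{hypothesis}\label{hyp}
There are constants $\mu_1,\mu_2,\lambda\in\R$ and $k,k_1,\dots,k_5,c_1,c_2\ge0$, and a continuous increasing function $\psi:[0,\infty)\to[0,\infty)$, such that the following hold for all values of the arguments.

\smallskip
(H1) The fields $b,\sigma,f$ are progressively measurable for each $(x,y,z)$ and continuous in $(x,y,z)$.

\smallskip
(H2) The drifts are monotone in their own variables:
\begin{align*}
\langle b(t,x,y,z)-b(t,x',y,z),\Delta x\rangle&\le\mu_1|\Delta x|^2,\\
\langle f(t,x,y,z)-f(t,x,y',z),\Delta y\rangle&\le\mu_2|\Delta y|^2 .
\end{align*}

(H3) They also satisfy
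\begin{align*}
|b(t,x,y,z)-b(t,x,y',z')|&\le k_1|\Delta y|+k_2|\Delta z|,\\
|f(t,x,y,z)-f(t,x',y,z')|&\le c_1|\Delta x|+c_2|\Delta z|,\\
|b(t,x,0,0)|&\le|b(t,0,0,0)|+k(1+|x|),\\
|f(t,0,y,0)|&\le|f(t,0,0,0)|+\psi(|y|).
\end{align*}

(H4) $|\sigma(t,x,y,z)-\sigma(t,x',y',z')|^2\le k_3|\Delta x|^2+k_4|\Delta y|^2+k_5|\Delta z|^2$.

\smallskip
(H5) The processes $b(\cdot,0,0,0)$, $\sigma(\cdot,0,0,0)$, $f(\cdot,0,0,0)$ belong to $\M_\lambda$. Moreover, there are $\epsilon_1,\epsilon_2,\rho_1,\rho_2>0$ for which the numbers
\begin{gather*}
p\triangleq\frac{k_1}{\epsilon_1}+k_4,\qquad q\triangleq\frac{k_2}{\epsilon_2}+k_5,\qquad
c\triangleq\frac{c_1}{\rho_1},\qquad\beta\triangleq1-\frac{c_2}{\rho_2},\qquad\gamma\triangleq\frac{q}{p\vee q},\\
\bar\lambda_1\triangleq-\lambda-2\mu_1-k_3-k_1\epsilon_1-k_2\epsilon_2,\qquad
\bar\lambda_2\triangleq\lambda-2\mu_2-c_1\rho_1-c_2\rho_2
\end{gather*}
(with $\gamma\triangleq0$ if $p=q=0$) satisfy
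\begin{equation}\label{eq:H5}
\beta>\gamma c,\qquad\bar\lambda_2>\frac{c\beta}{\beta-\gamma c},\qquad\bar\lambda_1>p\vee q .
\end{equation}
\end{hypothesis}

\begin{remark}\label{rem:w}
We use (\ref{eq:H5}) only through the following consequence:
\begin{equation}\label{eq:w}
\text{there is }w>0\text{ such that}\quad w\bar\lambda_1>c,\quad wp<\bar\lambda_2,\quad wq<\beta .
\end{equation}
Indeed, $w_0=c/\bar\lambda_1$ satisfies $w_0p\le c<\bar\lambda_2$ and $w_0q\le\gamma c<\beta$, so any slightly larger $w$ will do.
\end{remark}

\begin{definition}\label{def:sol}
An \emph{adapted solution} of (\ref{eq:fbsde}) is a triplet $(X,Y,Z)\in\M_\lambda$, with $X$ and $Y$ continuous, that satisfies (\ref{eq:fbsde}) in integral form on every bounded time interval.
\end{definition}

Definition 3.4 of \cite{KEY} writes the backward equation as
\begin{equation}\label{eq:inf}
Y(t)=\int_t^\infty f\big(s,X(s),Y(s),Z(s)\big)ds-\int_t^\infty Z(s)\,dW(s).
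\end{equation}
This implies the form used here, so our uniqueness statement covers it. We shall obtain (\ref{eq:inf}) whenever $\lambda\ge0$. For $\lambda<0$ it has to be read as in Definition \ref{def:sol}; see Remark \ref{rem:inf}.

We first remove the weight. Write $u=(x,y)$ and $G=(b,f)$.

\begin{lemma}\label{lem:norm}
Under Hypothesis \ref{hyp}, the substitution $(\tilde X,\tilde Y,\tilde Z)=e^{\lambda t/2}(\sqrt w\,X,Y,Z)$ turns (\ref{eq:fbsde}), posed in $\M_\lambda$, into an equivalent system of the same form, posed in $\M$. With tildes omitted, the new coefficients satisfy (H1) and
\begin{gather}
2\langle\Delta u,\Delta G\rangle+|\Delta\sigma|^2-|\Delta z|^2\le-\delta\big(|\Delta u|^2+|\Delta\sigma|^2+|\Delta z|^2\big),\tag{A1}\label{A1}\\
|G(t,0,0)|\le g(t),\qquad|\sigma(t,u,z)|+|f(t,x,0,z)|\le g(t)+K(|u|+|z|),\tag{A2}\label{A2}\\
|G(t,u,z)|\le g(t)+K_R(1+|x|+|z|)\quad\text{whenever } t\le R,\ |y|\le R,\tag{A3}\label{A3}
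\end{gather}
for some $\delta>0$, $g\in\M$ and finite constants $K$ and $K_R$, $R>0$.
\end{lemma}

\begin{proof}
Let $\theta=e^{\lambda t/2}$. At the point $(\tilde x,\tilde y,\tilde z)=\theta(\sqrt w\,x,y,z)$ the new coefficients are
\[
\tilde b=\sqrt w\,\theta b+\tfrac\lambda2\tilde x,\qquad\tilde\sigma=\sqrt w\,\theta\sigma,\qquad\tilde f=\theta f-\tfrac\lambda2\tilde y,
\]
with $b,\sigma,f$ evaluated at $(t,x,y,z)$. By (H2)--(H4) and Young's inequality,
\begin{align*}
2\langle\Delta x,\Delta b\rangle+\lambda|\Delta x|^2+|\Delta\sigma|^2&\le-\bar\lambda_1|\Delta x|^2+p|\Delta y|^2+q|\Delta z|^2,\\
2\langle\Delta y,\Delta f\rangle-\lambda|\Delta y|^2-|\Delta z|^2&\le c|\Delta x|^2-\bar\lambda_2|\Delta y|^2-\beta|\Delta z|^2 .
\end{align*}
Multiply these by $w\theta^2$ and $\theta^2$, and add. The left side becomes that of (\ref{A1}) for the new coefficients. By (\ref{eq:w}), the right side is at most $-\delta_0(|\Delta\tilde u|^2+|\Delta\tilde z|^2)$ for some $\delta_0>0$. As $\tilde\sigma$ is uniformly Lipschitz, (\ref{A1}) holds with a smaller $\delta$.

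The bounds (\ref{A2}) and (\ref{A3}) follow from (H3)--(H5) with $g=(|\tilde b|+|\tilde\sigma|+|\tilde f|)(\cdot,0,0,0)$, because $k\theta$ and $\theta\psi(|\tilde y|/\theta)$ are bounded for $t\le R$, $|\tilde y|\le R$.
\end{proof}

\subsection{The relaxed system}

In this subsection the coefficients are those produced by Lemma \ref{lem:norm}. By (\ref{A1}), both $G(t,\cdot,z)$ and $f(t,x,\cdot,z)$ are dissipative.

\begin{definition}
Let $0\le h\le1$. An \emph{$h$-solution} is a triplet $(U,V,Z)\in\M$ such that $U=(X,Y)$ is continuous, $X(0)=x_0$, and (\ref{eq:frame}) holds with
\[
B=G(\cdot,V,Z),\qquad S=\sigma(\cdot,V,Z),\qquad V=(V^x,V^y)=U+hB .
\]
\end{definition}

The $0$-solutions are exactly the adapted solutions. Note that $S\in\M$ by (\ref{A2}).

\begin{lemma}\label{lem:exist}
For each $h\in(0,1]$ there is an $h$-solution with
\begin{equation}\label{eq:apriori}
\|U\|^2+\|V\|^2+\|Z\|^2+h\|B\|^2\le C,
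\end{equation}
where $C$ does not depend on $h$.
\end{lemma}

\begin{proof}
\emph{The linear step.} Given $(V,S)\in\M$, set
\begin{align*}
X(t)&=e^{-t/h}x_0+\int_0^te^{-(t-s)/h}\big(h^{-1}V^x(s)\,ds+S(s)\,dW(s)\big),\\
Y(t)&=E\Big[\int_t^\infty h^{-1}e^{-(s-t)/h}\,V^y(s)\,ds\,\Big|\,\mathcal F(t)\Big].
\end{align*}
Jensen's inequality and It\^o's isometry give $U=(X,Y)\in\M$. Define $Z$ by representing the square-integrable martingale $e^{-t/h}Y(t)+\int_0^th^{-1}e^{-s/h}V^yds$ as $Y(0)+\int_0^te^{-s/h}Z\,dW$. Then (\ref{eq:frame}) holds with $B=(V-U)/h$. By Proposition \ref{prop:energy}(i),
\[
\|Z\|^2\le|x_0|^2+2\|U\|\,\|B\|+\|S\|^2+\liminf_{T\to\infty}E|Y(T)|^2<\infty .
\]
Now apply Proposition \ref{prop:energy}(ii) to the difference of two such systems. Since
$2h\langle\Delta U,\Delta B\rangle=2\langle\Delta U,\Delta V-\Delta U\rangle\le|\Delta V|^2-|\Delta U|^2$,
the map $(V,S)\mapsto(U,Z)$ satisfies
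\begin{equation}\label{eq:lin}
\|\Delta U\|^2+h\|\Delta Z\|^2\le\|\Delta V\|^2+h\|\Delta S\|^2 .
\end{equation}

\emph{The algebraic step.} Given $(U,Z)\in\M$, solve $V=U+hG(\cdot,V,Z)$ at each $(t,\omega)$ by Proposition \ref{prop:res}, and put $S=\sigma(\cdot,V,Z)$. Multiply (\ref{A1}) by $h\le1$ and use
$2h\langle\Delta V,\Delta G\rangle=2\langle\Delta V,\Delta V-\Delta U\rangle\ge|\Delta V|^2-|\Delta U|^2$.
This shows that the map $(U,Z)\mapsto(V,S)$ satisfies
\begin{equation}\label{eq:alg}
(1+h\delta)\big(|\Delta V|^2+h|\Delta S|^2\big)\le|\Delta U|^2+h|\Delta Z|^2 .
\end{equation}
It sends $(-hG(\cdot,0,0),0)$ to $(0,\sigma(\cdot,0,0))$, so by (\ref{eq:alg}) it maps $\M$ into $\M$.

By (\ref{eq:lin}) and (\ref{eq:alg}), the linear step followed by the algebraic step is a contraction for the norm $(\|V\|^2+h\|S\|^2)^{1/2}$. Its fixed point gives an $h$-solution with $B\in\M$.

\emph{The bound.} Write $G_0=G(\cdot,0,0)$ and $\sigma_0=\sigma(\cdot,0,0)$. We have
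\[
|S|^2\le(1+\delta)|S-\sigma_0|^2+(1+\tfrac1\delta)g^2,\qquad2\langle V,G_0\rangle\le\tfrac\delta2|V|^2+\tfrac2\delta g^2 .
\]
Hence (\ref{A1}), at the points $(V,Z)$ and $(0,0)$, yields
\[
\En=2\langle V,B\rangle-2h|B|^2+|S|^2-|Z|^2\le-\tfrac\delta2|V|^2-\delta|Z|^2-2h|B|^2+(1+\tfrac3\delta)g^2 .
\]
Proposition \ref{prop:energy}(ii) and $U=V-hB$ now give (\ref{eq:apriori}).
\end{proof}

In the next two lemmata, $\mathcal S$ is any family of $h$-solutions whose triplets $(U,V,Z)$ are bounded in $\M$. The parameter $h\in[0,1]$ may vary within the family, and $h=0$ is allowed.

\begin{lemma}\label{lem:bounds}
There are finite constants $A$ and $A_R$, $R>0$, such that every member of $\mathcal S$ satisfies
\[
\sum_{j=0}^\infty E\sup_{j\le t\le j+1}|Y(t)|^2\le A,\qquad E\int_0^R\mathbf 1_{\{|Y|\le R\}}|B|^2dt\le A_R .
\]
\end{lemma}

\begin{proof}
Apply the first inequality of (\ref{eq:res}) to $G(t,\cdot,Z)$ and the second to $f(t,V^x,\cdot,Z)$:
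\[
|B|\le|G(\cdot,U,Z)|,\qquad\langle Y,B^y\rangle\le|Y|\,\ell,\quad\text{where }\ell\triangleq|f(\cdot,V^x,0,Z)| .
\]
The bound on $B$ follows from (\ref{A3}). By (\ref{A2}), $\ell$ is bounded in $\M$ over $\mathcal S$.

For $\eta>0$ the function $\phi(y)=(\eta^2+|y|^2)^{1/2}$ is convex, with $|\nabla\phi|\le1$ and $\langle\nabla\phi(Y),B^y\rangle\le\ell$. So for $j\le t\le j+1\le s\le j+2$, It\^o's formula on $[t,s]$ gives
\[
|Y(t)|\le\eta+|Y(s)|+\int_j^{j+2}\ell\,dr+2\sup_{j\le r\le j+2}\Big|\int_j^r\nabla\phi(Y)^\top Z\,dW\Big| .
\]
Take the supremum in $t$, square, average over $s$, apply Doob's inequality, and let $\eta\to0$. The result is
\[
E\sup_{j\le t\le j+1}|Y(t)|^2\le64\,E\int_j^{j+2}\big(|Y|^2+\ell^2+|Z|^2\big)dr ,
\]
and it remains to sum over $j$.
\end{proof}

\begin{lemma}\label{lem:compare}
Take two members of $\mathcal S$, with parameters $h$ and $h'$, and let $D\triangleq|\Delta V|^2+|\Delta S|^2+|\Delta Z|^2$. For every integer $N\ge1$ with $4^N\ge A$,
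\begin{equation}\label{eq:compare}
E\Big[1\wedge\int_0^ND\,dt\Big]\le\frac{2A}{4^N}+\frac{20A}{\delta N}+\frac{2A_{4^N}}{\delta}\,(h+h') .
\end{equation}
\end{lemma}

\begin{proof}
Put $M=|Y|\vee|Y'|$ and $M^*=\sup_{t\ge0}M(t)$. For $j\ge N$ let
\[
\tau_j\triangleq j\wedge\inf\{t\ge0:M(t)\ge2^j\}.
\]
The process $M$ is continuous, and the constant $M(0)$ is at most $\sqrt A\le2^j$. Hence $M\le2^j$ on $[0,\tau_j]$, and either $\tau_j=j$ or $M(\tau_j)=2^j$. Therefore
\[
\sum_{j\ge N}M(\tau_j)^2\le\sum_{j\ge N}\Big(M(j)^2+4^j\mathbf 1_{\{2^j\le M^*\}}\Big)\le\sum_{j\ge0}M(j)^2+\tfrac43(M^*)^2 .
\]
By Lemma \ref{lem:bounds}, the right side has expectation at most $2A+\frac83A\le5A$. So we may fix an integer $j\in[N,2N)$ with $EM(\tau_j)^2\le5A/N$.

Since $\Delta U=\Delta V-(hB-h'B')$, inequality (\ref{A1}) gives
\begin{align*}
2\langle\Delta U,\Delta B\rangle+|\Delta S|^2-|\Delta Z|^2&\le-\delta D-2\langle hB-h'B',B-B'\rangle\\
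&\le-\delta D+(h+h')\big(|B|^2+|B'|^2\big).
\end{align*}
Lemma \ref{lem:bounds} with $R=4^N$ gives $E\int_0^{\tau_j}(|B|^2+|B'|^2)dt\le2A_{4^N}$. Thus Proposition \ref{prop:energy}(i) applies to $\Delta U$. As $\Delta X(0)=0$ and $|\Delta Y|\le2M$, it yields
\[
\delta\,E\int_0^{\tau_j}D\,dt\le\frac{20A}N+2A_{4^N}(h+h') .
\]
Finally $P(\tau_j<N)\le P(M^*\ge2^N)\le2A/4^N$, and (\ref{eq:compare}) follows.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}[cf.\ {\cite[Theorem 3.7]{KEY}}]\label{thm:main}
Let Hypothesis \ref{hyp} hold. For every $x_0\in\R^n$, the system (\ref{eq:fbsde}) has a unique adapted solution $(X,Y,Z)\in\M_\lambda$ in the sense of Definition \ref{def:sol}. It satisfies $e^{\lambda t/2}Y(t)\to0$ almost surely as $t\to\infty$. If $\lambda\ge0$, it also satisfies (\ref{eq:inf}), the integrals being almost sure limits of integrals over $[t,T]$.

The same conclusions hold if (\ref{eq:H5}) is replaced by the weaker condition (\ref{eq:w}).
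\end{theorem}

\begin{proof}
We work with the system given by Lemma \ref{lem:norm}, whose proof used (\ref{eq:H5}) only through (\ref{eq:w}).

\emph{Uniqueness.} Let $\mathcal S$ consist of two solutions. Taking $h=h'=0$ and $N\to\infty$ in (\ref{eq:compare}) gives $D=0$.

\emph{Existence.} Take $h_i\downarrow0$ and let $\mathcal S$ consist of the $h_i$-solutions $(U_i,V_i,Z_i)$ of Lemma \ref{lem:exist}. Put $\Theta_i=(V_i,S_i,Z_i)$. In (\ref{eq:compare}), let first $h,h'\to0$ and then $N\to\infty$. This shows that $\int_0^T|\Theta_i-\Theta_{i'}|^2dt\to0$ in probability as $i,i'\to\infty$, for every $T$. The constants $Y_i(0)$ are bounded by Lemma \ref{lem:bounds}. We may thus pass to a subsequence along which $Y_i(0)\to y_0$ and
\[
P\Big(\int_0^i|\Theta_{i+1}-\Theta_i|^2dt>4^{-i}\Big)\le2^{-i}.
\]
By the Borel--Cantelli lemma, $\Theta_i$ converges to a progressively measurable $(V,S,Z)$, both almost everywhere and almost surely in each $L^2(0,T)$. The limit lies in $\M$ by Fatou's lemma. By continuity of the coefficients, $S=\sigma(\cdot,V,Z)$ and $B_i\to B\triangleq G(\cdot,V,Z)$ almost everywhere.

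For $R\ge T$ and $L>0$, Lemma \ref{lem:bounds} gives
\[
P\Big(\int_0^T|B_i|^2dt>L\Big)\le\frac A{R^2}+\frac{A_R}L ,
\]
and Fatou's lemma extends this bound to $B$. So the variables $\int_0^T|B_i-B|^2dt$ are bounded in probability. In the inequality
\[
\int_0^T|B_i-B|\,dt\le\int_0^T\big(|B_i-B|\wedge L\big)dt+\frac1L\int_0^T|B_i-B|^2dt,
\]
the first term on the right tends to zero almost surely for each $L$. Hence the left side tends to zero in probability.

The stochastic integrals of $S_i$ and $Z_i$ also converge in probability. Thus $U_i(t)\to U(t)$ in probability for each $t$, where $U$ is the continuous process defined by (\ref{eq:frame}) and $U(0)=(x_0,y_0)$. Since $\|U_i-V_i\|^2=h_i^2\|B_i\|^2\le Ch_i\to0$, we have $U=V$ almost everywhere. Hence $(U,Z)$ is an adapted solution.

\emph{Behavior at infinity.} The series in Lemma \ref{lem:bounds} converges for this solution, so its backward component tends to zero almost surely. In the original variables this says that $e^{\lambda t/2}Y(t)\to0$. If $\lambda\ge0$, then $Y(T)\to0$ and $Z\in\M$, so $\int_t^TZ\,dW$ converges almost surely. Letting $T\to\infty$ in the backward equation on $[t,T]$ gives (\ref{eq:inf}).
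\end{proof}

\begin{remark}\label{rem:inf}
For $\lambda<0$ the identity (\ref{eq:inf}) cannot be required literally. Let $n=m=d=1$, $b=\sigma=0$, $f=1-y$ and $\lambda=-1$. Hypothesis \ref{hyp} holds with $\mu_2=-1$, $k_4=\frac12$, $\psi(r)=r$, and with $\mu_1,k,c_1,c_2$ and the other $k_i$ equal to zero. The only solution in $\M_\lambda$ is $(x_0,1,0)$, for which (\ref{eq:inf}) would read $1=0$. The fixed point constructed in \cite{KEY} is likewise a solution in the sense of Definition \ref{def:sol}.
\end{remark}

\begin{example}
In the model (\ref{eq:model}), suppose that $a_2a_3\ne0$. Take $\mu_1=-a_1$, $\mu_2=-a_4$, $k_1=|a_2|$, $c_1=|a_3|$ and $k_2=\dots=k_5=c_2=0$. Put $\alpha_1=a_1-\lambda/2$ and $\alpha_2=a_4+\lambda/2$. With these constants, (\ref{eq:H5}) can be met exactly when $\alpha_1>|a_2|$ and $\alpha_2>|a_3|$. The choice $\epsilon_1=\alpha_1/|a_2|$, $\rho_1=\alpha_2/|a_3|$ shows that (\ref{eq:w}) holds as soon as
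\[
\alpha_1>0,\qquad\alpha_2>0,\qquad\alpha_1\alpha_2>|a_2a_3| .
\]
The model then has a unique solution in $\M_\lambda$ for every $a_5\ge0$. A product condition of this kind appears for Lipschitz systems in \cite[Assumption 2.2]{BZ}.
\end{example}

\section{Conclusion}\label{sec:con}

We have proved the solvability theorem of \cite{KEY} under its original assumptions, without quoting any existence result for nonlinear forward or backward equations. The pointwise inequality (\ref{A1}) and the energy inequality of Proposition \ref{prop:energy} bound the same quadratic expression from opposite sides. Together they give the contraction, the uniform bound and the comparison of relaxed solutions. The arbitrary growth of the backward drift is handled by a maximal estimate and the choice of one stopping time.

\end{document}
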